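# Separately convex functions of Markov chains and the East model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Efron–Stein inequalities, and Gaussian concentration for separately convex Lipschitz functions, for two classes of Markov chains, with constants that do not depend on the length of the chain. For chains with contraction coefficient $\alpha$, these inequalities hold when $\alpha<1/2$ and may fail when $\alpha=1/2$. Under a one-step Doeblin condition of mass $\varepsilon$, they hold for every $\varepsilon>0$, but the best constants grow faster than any power of $1/\varepsilon$. The best Efron–Stein constant is exactly the relaxation time of the East model.

## 1. Introduction

Talagrand [17] proved that convex Lipschitz functions have Gaussian tails under every product measure $P$ on $[0,1]^n$. Ledoux [10] obtained the upper tail from a log-Sobolev inequality,

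$$\mathrm{Ent}_P(e^f)\le C\int|\nabla f|^2e^f\,dP, \tag{1.1}$$

where $\mathrm{Ent}_P(g)=\int g\log g\,dP-\int g\,dP\log\int g\,dP$. His argument only requires $f$ to be *separately* convex, that is, convex in each variable. This larger class contains, for instance, the norms of vector-valued multilinear polynomials.

Marton [11] extended Talagrand's theorem to contracting Markov chains. Samson [15] treated Doeblin recurrent chains and Φ-mixing processes. He proved (1.1), a Poincaré inequality and Gaussian concentration for convex functions, with constants of order $\|\Gamma\|^2$, where $\Gamma$ is a matrix of mixing coefficients. For a chain with contraction coefficient $\alpha<1$, one has $\|\Gamma\|\le(1-\sqrt\alpha)^{-1}$. After his Corollary 3, Samson notes that separately convex functions escape his method, and suggests looking for information inequalities that cover them.

We ask for which of these chains such an extension is true, and how large the constants must be. The answer depends on features of the chain that $\|\Gamma\|$ does not detect.

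The question is closely related to the Efron–Stein inequality

$$\mathrm{Var}\,F(X)\le\Lambda\sum_{i=1}^n\mathbb E\,\mathrm{Var}\big(F(X)\mid X_j,\ j\ne i\big), \tag{1.2}$$

which holds with $\Lambda=1$ for independent variables [9]. For dependent variables, (1.2) and its analogue for entropy are known under conditions of Dobrushin uniqueness type, which concern the law of each coordinate given all the others. See Wu [18], Caputo, Menz and Tetali [5] and Marton [12], and see [1] for applications to concentration. Under conditions on the forward transitions alone, the bounds of Chazottes and Redig [6] and Paulin [14] involve the worst-case oscillation of $F$ in each variable. For a general Lipschitz function on the cube, this gives a variance of order $n$.

In Section 2 we prove (1.2), together with

$$\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge t\big)\le2\exp\Big(-\frac{t^2}{100\Lambda}\Big) \tag{1.3}$$

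for all separately convex 1-Lipschitz functions $f$, in two cases. The first is that of contracting chains with $\alpha<1/2$, for which

$$\Lambda=\big(\sqrt{1-\alpha}-\sqrt\alpha\,\big)^{-2}.$$

The second is that of chains satisfying a one-step Doeblin condition with an arbitrary mass $\varepsilon>0$. Here $\Lambda$ is the relaxation time $T(\varepsilon)$ of the East model, a constrained spin system from the physics of glasses. It satisfies

$$T(\varepsilon)=\exp\Big((1+o(1))\frac{\log^2(1/\varepsilon)}{2\log2}\Big),\qquad\varepsilon\to0. \tag{1.4}$$

Section 3 shows that these results are sharp. For the simple random walk on a triangle, which has $\alpha=1/2$, the variances of separately convex 1-Lipschitz functions are unbounded. For Doeblin chains, the best constant in (1.3) also satisfies (1.4), although $\|\Gamma\|^2\le4/\varepsilon^2$. Finally, (1.1) has no dimension-free version for separately convex functions, however small $\alpha>0$ is. In particular entropy does not tensorize for these chains, so (1.3) cannot be obtained from the criteria of [5] or [12].

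## 2. Tensorization inequalities for Markov chains and deviation inequalities

Let $X=(X_1,\dots,X_n)$ be a Markov chain, not necessarily homogeneous, with $X_i$ taking values in a standard Borel space $S_i$. The law of $X_1$ is arbitrary, and $K_i(\cdot|x)$ denotes the law of $X_i$ given $X_{i-1}=x$. Total variation is normalized to take values in $[0,1]$.

We write $F$ for $F(X)$, $\|\cdot\|$ for the $L^2$ norm, and $\mathscr F_i=\sigma(X_1,\dots,X_i)$. Set

$$\mathbb E^{(i)}F=\mathbb E(F\mid X_j,\ j\neq i),\qquad\mathscr E(F)=\sum_{i=1}^n\|F-\mathbb E^{(i)}F\|^2 .$$

Thus $\mathscr E(F)$ is the sum in (1.2).

The first class of chains is defined by the contraction condition

$$\|K_i(\cdot|x)-K_i(\cdot|y)\|_{\rm TV}\le\alpha\qquad\text{for all }i\ge2,\ x,\ y. \tag{$C_\alpha$}$$

The second is defined, for $0<\varepsilon<1$, by the existence of probability measures $\mu_i$ such that

$$K_i(\cdot|x)\ge\varepsilon\mu_i\qquad\text{for all }i\ge2,\ x. \tag{$D_\varepsilon$}$$

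Clearly $(D_\varepsilon)$ implies $(C_{1-\varepsilon})$.

To define the East model, let $\xi_1,\dots,\xi_n$ be independent variables in $\{0,1\}$ with $\mathbb P(\xi_i=0)=\varepsilon$. Put $\xi_{n+1}=0$ and $c_i=1-\xi_{i+1}$. The spin $\xi_i$ may be refreshed only when $c_i=1$. The relaxation time $T_n(\varepsilon)$ is the smallest constant such that, for every function $G$ of $\xi$,

$$\mathrm{Var}\,G\le T_n(\varepsilon)\sum_{i=1}^n\mathbb E\big(c_i\,\mathrm{Var}_{\xi_i}G\big). \tag{2.1}$$

Here and below, a subscript on $\mathrm{Var}$ or $\mathbb E$ indicates the independent variables that are integrated. Let $T(\varepsilon)=\sup_nT_n(\varepsilon)$. The choice $G=\xi_1$ shows that $T(\varepsilon)\ge1/\varepsilon$.

We use two known facts: $T(\varepsilon)$ is finite, and it satisfies (1.4). Finiteness and the lower bound in (1.4) are due to Aldous and Diaconis [2]. The matching upper bound is due to Cancrini, Martinelli, Roberto and Toninelli [4].

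The following example explains the role of this model. Define the *age chain* by

$$A_0=0,\qquad A_i=\xi_i(A_{i-1}+1). \tag{2.2}$$

It satisfies $(D_\varepsilon)$ with $\mu_i=\delta_0$, and it determines $\xi$. If $c_i=0$, then $A_i=A_{i+1}-1$ is determined by the other coordinates. If $c_i=1$, knowing $(A_j)_{j\ne i}$ is the same as knowing $(\xi_j)_{j\neq i}$. For this chain, $\mathscr E$ is therefore exactly the sum in (2.1).

Call a positive measurable function $F$ on $S_1\times\dots\times S_n$ *$\kappa$-regular* if $F(x)\le e^\kappa F(y)$ whenever $x$ and $y$ differ in one coordinate.

**Theorem 1.** *Assume one of the following.*

(i) *$(C_\alpha)$ holds with $\alpha<1/2$, and $\Lambda=(\sqrt{1-\alpha}-\sqrt\alpha)^{-2}$.*

(ii) *$(D_\varepsilon)$ holds, and $\Lambda=T(\varepsilon)$.*

*Then, for every square integrable $F$,*

$$\mathrm{Var}\,F\le\Lambda\,\mathscr E(F). \tag{2.3}$$

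*Moreover, if $F$ is $\kappa$-regular with $\kappa=1/(100\Lambda)$, then*

$$\mathrm{Ent}(F^2)\le44\Lambda\,\mathscr E(F). \tag{2.4}$$

*The best constant in (2.3) over all chains of length $n$ satisfying $(D_\varepsilon)$ is $T_n(\varepsilon)$.*

Inequality (2.4) bounds the informational divergence of measures with a slowly varying density. Restrictions of this kind go back to Bobkov and Ledoux [3]. The restriction cannot be removed, by Theorem 3 below.

For the two corollaries, assume that each $X_i$ takes values in $[0,1]$. For a continuous function $f$ on $[0,1]^n$, let

$$D_if(x)=f(x)-\min_{z\in[0,1]}f(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_n).$$

Since $f-D_if$ does not depend on $x_i$, we have $\mathscr E(f)\le\sum_i\|D_if\|^2$. If $f$ is smooth and separately convex, then $0\le D_if\le|\partial_if|$. Hence (2.3) gives a Poincaré inequality.

**Corollary 1.** *Under (i) or (ii), every smooth separately convex function $f$ on $[0,1]^n$ satisfies*

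$$\mathrm{Var}\,f\le\Lambda\,\mathbb E|\nabla f|^2 .$$

**Corollary 2.** *Under (i) or (ii), let $f$ be separately convex on $[0,1]^n$ and 1-Lipschitz for the Euclidean distance. Then $\mathrm{Var}\,f\le\Lambda$, and (1.3) holds for every $t\ge0$.*

*Proof.* Composing $f$ with a slight contraction of the cube toward its center and then mollifying, we may assume that $f$ is smooth. The variance bound is then Corollary 1. With $d$ the Hamming distance, we have

$$\sum_i(D_if)^2\le1,\qquad|f(x)-f(y)|\le\sqrt{d(x,y)} .$$

We use the second property to replace $f$ by a function to which (2.4) applies. Fix a real $\lambda\ne0$, let $\theta=2\kappa/|\lambda|$, and consider the Lipschitz envelope

$$g(x)=\max_{y\in[0,1]^n}\big(f(y)-\theta\,d(x,y)\big).$$

This function is continuous, as one sees by first fixing the set of coordinates that may be changed. It varies by at most $\theta$ when one coordinate changes. Since $\sqrt k-\theta k\le1/(4\theta)$ for all $k\ge0$,

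$$f\le g\le f+\frac{|\lambda|}{8\kappa}. \tag{2.5}$$

We claim that $\sum_i(D_ig)^2\le1$. Let $y$ attain the maximum for $x$, and let $x'$ be $x$ with its $i$th coordinate replaced by $z$. If $y_i\ne x_i$, then $d(x',y)\le d(x,y)$, so $g(x')\ge g(x)$. If $y_i=x_i$, let $y'$ be $y$ with its $i$th coordinate replaced by $z$. Then $d(x',y')=d(x,y)$, so $g(x)-g(x')\le f(y)-f(y')$. In both cases $D_ig(x)\le D_if(y)$, which proves the claim.

For $|s|\le|\lambda|$, the function $F=e^{sg/2}$ is $\kappa$-regular. The function $Fe^{-sD_ig/2}$ does not depend on $x_i$, and it differs from $F$ by at most $\frac12e^\kappa|s|F\,D_ig$. Therefore (2.4) gives

$$\mathrm{Ent}(e^{sg})\le11e^{2\kappa}\Lambda s^2\,\mathbb Ee^{sg}\le12\Lambda s^2\,\mathbb Ee^{sg}.$$

As in Herbst's argument, this says that the derivative of $s^{-1}\log\mathbb Ee^{sg}$ is at most $12\Lambda$. Integrating between $0$ and $\lambda$ gives $\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le12\Lambda\lambda^2$. By (2.5),

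$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le12\Lambda\lambda^2+\frac{\lambda^2}{8\kappa}\le25\Lambda\lambda^2 .$$

This holds for all real $\lambda$, and (1.3) follows from Markov's inequality. □

It remains to prove Theorem 1. In the contracting case, we bound each martingale increment by one term of $\mathscr E(F)$ and a multiple of the next increment. The multiple is $\sqrt{\alpha/(1-\alpha)}$, which accounts for the threshold $1/2$. In the Doeblin case, we compare the chain with the East model, and for the entropy we also apply the contracting case to a chain of blocks. We begin with two variables.

**Lemma 1.** *Let $(Y,Z)$ be a pair of random variables such that the conditional laws $K(\cdot|y)$ of $Z$ given $Y=y$ are at mutual distance at most $\alpha<1$ in total variation. For every square integrable $G=G(Y,Z)$,*

$$\sqrt{1-\alpha}\;\|\mathbb E(G|Y)-\mathbb EG\|\le\sqrt\alpha\;\|G-\mathbb E(G|Y)\|+\|G-\mathbb E(G|Z)\| .$$

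*Proof.* Let $\Pi_Y$ and $\Pi_Z$ be the two conditional expectations, acting on centered variables. We first check the known bound $\|\Pi_Y\Pi_Z\|\le\sqrt\alpha$ on the maximal correlation (compare [16]).

Let $u$ be bounded, with mean $m(y)$ and standard deviation $\sigma(y)$ under $K(\cdot|y)$. Given $y$ and $y'$, there is a probability measure $\nu$ such that $(1-\alpha)\nu$ lies below both $K(\cdot|y)$ and $K(\cdot|y')$. Its density with respect to $K(\cdot|y)$ has variance at most $\beta^2=\alpha/(1-\alpha)$. Hence $|\int u\,d\nu-m(y)|\le\beta\sigma(y)$, and likewise for $y'$.

The intervals $[m(y)-\beta\sigma(y),m(y)+\beta\sigma(y)]$ thus meet pairwise, so they have a common point. It follows that

$$\mathrm{Var}\,m(Y)\le\beta^2\,\mathbb E\sigma^2(Y)=\beta^2\big(\mathrm{Var}\,u(Z)-\mathrm{Var}\,m(Y)\big).$$

This is $\mathrm{Var}\,m(Y)\le\alpha\,\mathrm{Var}\,u(Z)$, as required. Taking adjoints, we also have $\|\Pi_Z\Pi_Y\|\le\sqrt\alpha$.

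Now let $G$ be centered, with $h=\Pi_YG\ne0$, and put $w=h-\Pi_Zh$. Then

$$\|w\|^2=\langle w,h\rangle\ge(1-\alpha)\|h\|^2. \tag{2.6}$$

Consequently $\|\Pi_Yw\|\ge\langle w,h\rangle/\|h\|\ge\sqrt{1-\alpha}\,\|w\|$, so that $\|w-\Pi_Yw\|\le\sqrt\alpha\,\|w\|$. Since $\Pi_Zw=0$,

$$\|w\|^2=\langle w,G-\Pi_ZG\rangle-\langle w-\Pi_Yw,G-h\rangle .$$

Thus $\|w\|\le\|G-\Pi_ZG\|+\sqrt\alpha\,\|G-h\|$, and (2.6) concludes the proof. □

*Proof of Theorem 1 in case (i).* Set $\delta=\sqrt{1-\alpha}-\sqrt\alpha\in(0,1]$ and $e_i=\|F-\mathbb E^{(i)}F\|$. For $i<n$, apply Lemma 1 to $(X_i,X_{i+1})$ conditionally on $\mathscr F_{i-1}$, and integrate using Minkowski's inequality. This gives

$$\sqrt{1-\alpha}\;\|\mathbb E(G|\mathscr F_i)-\mathbb E(G|\mathscr F_{i-1})\|\le\sqrt\alpha\;\|G-\mathbb E(G|\mathscr F_i)\|+\|G-H\| \tag{2.7}$$

whenever $G$ is $\mathscr F_{i+1}$-measurable and $H$ is a function of $X_1,\dots,X_{i-1},X_{i+1}$.

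For the variance, let $d_i=\|\mathbb E(F|\mathscr F_i)-\mathbb E(F|\mathscr F_{i-1})\|$ and $d_{n+1}=0$. Take $G=\mathbb E(F|\mathscr F_{i+1})$ and $H=\mathbb E(\mathbb E^{(i)}F|\mathscr F_{i+1})$. By the Markov property, $H$ does not depend on $X_i$. Also $\|G-H\|\le e_i$. Hence

$$\sqrt{1-\alpha}\,d_i\le\sqrt\alpha\,d_{i+1}+e_i .$$

This holds for $i=n$ too, since $d_n=e_n$. Taking Euclidean norms in $i$ gives $\delta^2\sum d_i^2\le\sum e_i^2$, which is (2.3).

For the entropy, we prove the stronger statement that

$$\mathrm{Ent}(F^2)\le11\delta^{-2}\mathscr E(F)\qquad\text{if }F\text{ is }(\delta/8)\text{-regular}. \tag{2.8}$$

Let $F_i=\mathbb E(F^2|\mathscr F_i)^{1/2}$, defined at every point by integration against the kernels. We claim that $F_i^2$ changes by a factor at most $1+\delta$ when its last variable changes.

This is clear for $i=n$. Assume it for $i+1$, fix $x_1,\dots,x_{i-1},x,x'$, and put $g(z)=F_{i+1}^2(x_1,\dots,x_{i-1},x',z)$. The kernels defining $F_{i+1}$ do not involve the $i$th variable, so regularity of $F$ gives

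$$F_i^2(x_1,\dots,x_{i-1},x)\le e^{\delta/4}\int g(z)K_{i+1}(dz|x).$$

By $(C_\alpha)$, and since $\sup g-\inf g\le\delta\inf g$,

$$\int g(z)K_{i+1}(dz|x)\le(1+\alpha\delta)\int g(z)K_{i+1}(dz|x')=(1+\alpha\delta)F_i^2(x_1,\dots,x_{i-1},x').$$

As $e^{\delta/4}(1+\delta/2)\le1+\delta$, the claim follows by backward induction.

If $G$ is positive and $\sup G^2\le2\inf G^2$, then

$$\mathrm{Ent}(G^2)\le\frac{\mathrm{Var}(G^2)}{\mathbb EG^2}\le8\,\mathrm{Var}\,G .$$

Now let $d_i=\|F_i-\mathbb E(F_i|\mathscr F_{i-1})\|$ and $d_{n+1}=0$. By the chain rule for entropy and the claim,

$$\mathrm{Ent}(F^2)=\sum_{i=1}^n\mathbb E\,\mathrm{Ent}(F_i^2|\mathscr F_{i-1})\le8\sum_{i=1}^nd_i^2. \tag{2.9}$$

The sequence $(F_i)$ is close to a martingale. Indeed, let $m_i$ and $\sigma_i$ be the conditional mean and standard deviation of $F_{i+1}$ given $\mathscr F_i$. Then $F_i^2=m_i^2+\sigma_i^2$ and $\|\sigma_i\|=d_{i+1}$. The claim gives $\sigma_i\le\delta m_i/4$, so

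$$0\le F_i-m_i\le\frac{\sigma_i^2}{2m_i}\le\frac\delta8\,\sigma_i .$$

Apply (2.7) with $G=F_{i+1}$ and $H=\mathbb E\big((\mathbb E^{(i)}F)^2|\mathscr F_{i+1}\big)^{1/2}$. Again $H$ does not depend on $X_i$, and $\|G-H\|\le e_i$ by the conditional triangle inequality. We obtain

$$\sqrt{1-\alpha}\,d_i\le\Big(\sqrt\alpha+\frac\delta8\Big)d_{i+1}+e_i,$$

which also holds for $i=n$. Hence $(7\delta/8)^2\sum d_i^2\le\mathscr E(F)$. With (2.9), this proves (2.8). □

In case (ii), split each kernel into $\varepsilon\mu_i$ and a remainder. We may then write

$$X_1=\Theta_1(U_1),\qquad X_i=\Theta_i(X_{i-1},U_i),$$

where the $U_i$ are independent and uniform on $[0,1]$, and $\Theta_i(x,u)$ does not depend on $x$ when $u\le\varepsilon$. Let $\xi_i=\mathbf 1_{U_i>\varepsilon}$, define $c_i$ as before, and set

$$\mathscr D(G)=\sum_{i=1}^n\mathbb E\big(c_i\,\mathrm{Var}_{U_i}G\big).$$

When $c_i=1$, a change of $U_i$ affects no coordinate other than $X_i$, so it does not affect $\mathbb E^{(i)}F$. Therefore

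$$\mathscr D(F)\le\mathscr E(F). \tag{2.10}$$

The next lemma says that enlarging the spin space does not change the relaxation time. A statement of this kind appears in Chleboun, Faggionato and Martinelli [7]. We include a proof.

**Lemma 2.** *Every square integrable function $G$ of $U_1,\dots,U_n$ satisfies $\mathrm{Var}\,G\le T_n(\varepsilon)\mathscr D(G)$.*

*Proof.* Write $G-\mathbb EG$ as the orthogonal sum of

$$G_i=\mathbb E_{U_1}\cdots\mathbb E_{U_{i-1}}(G-\mathbb E_{U_i}G),\qquad1\le i\le n.$$

Let $R_jG=c_j(G-\mathbb E_{U_j}G)$, so that $\mathscr D(G)=\sum_j\|R_jG\|^2$. The operator $R_j$ commutes with $\mathbb E_{U_i}$ for $i\le j$. Hence $R_jG_i=(R_jG)_i$ for $i\le j$, while $R_jG_i=0$ for $i>j$. It follows that $\sum_i\mathscr D(G_i)\le\mathscr D(G)$, and it suffices to treat each $G_i$.

Let $H=\mathbb E(G_i^2|\xi_{i+1},\dots,\xi_n)^{1/2}$. Apply (2.1) to the product of $H$ with the standardized variable $\xi_i$. This gives

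$$\|G_i\|^2\le T_n(\varepsilon)\Big(\mathbb E(c_iH^2)+\sum_{j>i}\mathbb E(c_j\mathrm{Var}_{\xi_j}H)\Big).$$

The first term in the bracket equals $\|R_iG_i\|^2$. For $j>i$, the function $\mathbb E\big((\mathbb E_{U_j}G_i)^2|\xi_{i+1},\dots,\xi_n\big)^{1/2}$ does not depend on $\xi_j$. Comparing it with $H$ by the conditional triangle inequality gives $\mathbb E(c_j\mathrm{Var}_{\xi_j}H)\le\|R_jG_i\|^2$. The bracket is thus at most $\mathscr D(G_i)$. □

*Proof of Theorem 1 in case (ii).* Lemma 2 and (2.10) give (2.3) with the constant $T_n(\varepsilon)$. The age chain (2.2) shows that this constant is optimal.

For (2.4), let $m=\lceil3/\varepsilon\rceil\le4/\varepsilon$. Divide $\{1,\dots,n\}$ into consecutive intervals $B_1,\dots,B_N$ of length $m$, except that $B_1$ may be shorter. For $2\le k\le N$, let $\Omega_k$ be the event that $\xi_j=0$ for some $j\in B_k$. Let $\Omega_{N+1}$ be the whole space. Define strings $Y_k$ by $Y_1=U_{B_1}$ and

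$$Y_k=\begin{cases}U_{B_k}&\text{on }\Omega_k,\\ (Y_{k-1},U_{B_k})&\text{otherwise.}\end{cases}$$

Since $(1-\varepsilon)^m\le1/16$, the Markov chain $(Y_k)$ satisfies $(C_{1/16})$. The corresponding value of $\delta$ exceeds $1/\sqrt2$.

The last value of $X$ in $B_k$ is a function of $Y_k$. Hence $X_{B_k}$ is obtained by running the recursion from the value determined by $Y_{k-1}$, using the last block of $Y_k$. This expresses $F$ as a function on the whole product of the state spaces of the $Y_k$.

A change of one $Y_k$ affects at most $2m$ coordinates of $X$, so this function is $2m\kappa$-regular. Since $T(\varepsilon)\ge1/\varepsilon$, we have $2m\kappa\le0.08\le\delta/8$, and (2.8) applies.

The variables $(Y_l)_{l\ne k}$ determine $U_{B_l}$ for $l\ne k$, and outside $\Omega_{k+1}$ they also determine $U_{B_k}$. Thus (2.8) yields

$$\mathrm{Ent}(F^2)\le22\sum_{k=1}^N\mathbb E\big(\mathbf 1_{\Omega_{k+1}}\mathrm{Var}_{U_{B_k}}F\big). \tag{2.11}$$

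We bound each term by conditioning on the rightmost zero, as in [4]. On $\Omega_{k+1}$, let $\tau$ be the last index of $B_{k+1}$ with $\xi_\tau=0$, with $\tau=n+1$ if $k=N$. Put $I_t=\{\min B_k,\dots,t-1\}$. The event $\{\tau=t\}$ does not depend on $U_{I_t}$, and it implies $c_{t-1}=1$. Since $B_k\subset I_t$, Lemma 2 on $I_t$ gives

$$\mathbb E\big(\mathbf 1_{\tau=t}\mathrm{Var}_{U_{B_k}}F\big)\le\mathbb E\big(\mathbf 1_{\tau=t}\mathrm{Var}_{U_{I_t}}F\big)\le T(\varepsilon)\sum_{j\in I_t}\mathbb E\big(\mathbf 1_{\tau=t}\,c_j\mathrm{Var}_{U_j}F\big).$$

Sum over $t$ and $k$. Each $j$ occurs for at most two values of $k$, so the sum in (2.11) is at most $2T(\varepsilon)\mathscr D(F)$. By (2.10), this proves (2.4). □

## 3. Lower bounds for separately convex functions

For a random vector $X$ in a cube, let $v(X)$ be the supremum of $\mathrm{Var}\,f(X)$ over all separately convex 1-Lipschitz functions $f$ on that cube. If (1.3) holds for all such $f$, then $v(X)\le200\Lambda$. Lower bounds on $v$ therefore apply to all the conclusions of Corollaries 1 and 2.

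**Theorem 2.** *Let $(X_i)$ be the stationary chain on $\{0,\frac12,1\}$ that moves to each of the other two states with probability $1/2$. It satisfies $(C_{1/2})$, and*

$$\lim_{n\to\infty}v(X_1,\dots,X_n)=\infty .$$

All two-step transition probabilities of this chain are at least $1/4$. So the one-step condition $(D_\varepsilon)$ cannot be replaced by a two-step condition either.

**Theorem 3.** *Let $0<\varepsilon<1$, and let $v_\varepsilon$ be the supremum of $v(X)$ over all $[0,1]$-valued chains, of any length, that satisfy $(D_\varepsilon)$. Then*

$$\frac{\varepsilon(1-\varepsilon)}{16}\,T(\varepsilon)\le v_\varepsilon\le T(\varepsilon). \tag{3.1}$$

*Moreover, there is no constant $C=C(\varepsilon)$ such that (1.1) holds for all these chains and all smooth separately convex functions.*

The paths in Theorem 2 are the proper 3-colorings of an interval. Their single-site dynamics is known to be slow because of a height function (see Dyer, Goldberg and Jerrum [8]). For both theorems, the difficulty is to turn a slowly relaxing function on the set of paths into a function that is separately convex and Lipschitz on the whole cube.

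We work in $[-1,1]$, which multiplies $v$ by $4$. Let $Y$ be a random vector with finite support $\Sigma\subset Q=[-1,1]^L$. An *orthant* is a product of $L$ sets, each of which is $\mathbb R$ or an open half-line. Let

$$Z=\{x\in Q:\ \text{every orthant containing }x\text{ meets }\Sigma\}.$$

This set is compact and contains $\Sigma$. The next proposition reduces all verifications to $Z$. Its extension step uses a standard device from the study of separately convex hulls (see [13]).

**Proposition 1.** *Let $u$ and $s$ be smooth functions on $\mathbb R^L$ with $\mathbb Es(Y)>0$. Assume that, at every point of $Z$ and for every $i$,*

$$\partial_i^2u\ge0,\qquad\partial_i^2s\ge0,\qquad|\nabla u|^2\le s. \tag{3.2}$$

*If $Y^1,Y^2,\dots$ are independent copies of $Y$, then*

$$\liminf_{N\to\infty}v(Y^1,\dots,Y^N)\ge\frac{\mathrm{Var}\,u(Y)}{\mathbb Es(Y)} .$$

*Proof.* To an orthant disjoint from $\Sigma$, associate the product, over its half-line factors, of the distances from $x_i$ to their complements. This function is nonnegative, separately convex, and positive exactly on the orthant. Countably many such orthants cover $Q\setminus Z$. A weighted sum of the associated functions is a Lipschitz, separately convex function $\psi\ge0$ on $Q$ with zero set $Z$.

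Add $\eta|x|^2$ to $u$ and $\eta'(1+|x|^2)$ to $s$, with $\eta'$ small and $\eta$ much smaller. We may thus assume that the inequalities (3.2) are strict on $Z$. After multiplying $\psi$ by a constant, they hold on $\{\psi\le3\}$. We may also assume that $u\ge0$ on $Q$.

Choose $M$ larger than $u$ and $s$ on $Q$, and set

$$\bar u=\max\big(u,M(\psi-1)\big),\qquad\bar s=\max\big(s,M(\psi-1)\big). \tag{3.3}$$

These functions are locally separately convex on $\{\psi<3\}$, and they equal $M(\psi-1)$ on $\{\psi>2\}$. Convexity on a segment is a local property, so they are separately convex on $Q$. They are also nonnegative and Lipschitz, and they agree with $u$ and $s$ on $\{\psi<1\}$.

Let $w=\bar s+\|\bar u\|_{\rm Lip}^2\psi$. This function is separately convex and Lipschitz, and $w=s$ on $\Sigma$. At every $x\in Q$, the local Lipschitz constant of $\bar u$ is at most $\sqrt{w(x)}$.

Fix $R>0$ and $b>\mathbb Es(Y)$. Choose $\gamma>0$ with $\gamma\|w\|_{\rm Lip}\le\sqrt b$, and let $h(t)=R\tanh(t/R)$. On $Q^N$, define

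$$f_1=h\Big(\frac1{\sqrt N}\sum_{k=1}^N\big(\bar u(x^k)-\mathbb Eu(Y)\big)\Big)+\frac1{2RN}\sum_{k=1}^N\bar u(x^k)^2,$$

$$f_2=\frac\gamma{\sqrt N}\sum_{k=1}^N\big(w(x^k)-b\big),\qquad f=\max(f_1,f_2).$$

Since $0\le h'\le1$ and $|h''|\le1/R$, the function $f_1$ is nondecreasing and convex in each of the numbers $\bar u(x^k)\ge0$. So $f_1$ is separately convex, and so are $f_2$ and $f$.

The function $f_2$ is $\sqrt b$-Lipschitz. The squared local Lipschitz constant of $f_1$ is at most $(1+o(1))N^{-1}\sum_kw(x^k)$, uniformly in $x$. Since $f_1$ is bounded uniformly in $N$, we have $N^{-1}\sum_kw(x^k)\le b+o(1)$ wherever $f_1\ge f_2$. Near any other point, $f=f_2$. Hence $\|f\|_{\rm Lip}^2\le b+o(1)$.

Evaluate these functions at $(Y^1,\dots,Y^N)$. By the law of large numbers, $f_2\to-\infty$. By the central limit theorem, $f$ then converges in law to a constant plus $h(\sigma\mathscr N)$, where $\sigma^2=\mathrm{Var}\,u(Y)$ and $\mathscr N$ is standard normal. Therefore $\liminf\mathrm{Var}\,f\ge\mathrm{Var}\,h(\sigma\mathscr N)$. It remains to let $R\to\infty$ and $b\downarrow\mathbb Es(Y)$. □

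In both applications, $\Sigma$ is the set of paths of a chain in which each state $y$ has two successors. Let $I(y)$ be the segment joining them, and fix $x\in Z$. Say that $y$ is *forced at time $i$* if some orthant containing $x$ restricts only coordinates of index at most $i$, and all points of $\Sigma$ in it have $i$th coordinate $y$. Several states may be forced at the same time. Adding one half-line to the orthant gives the following rule.

**(R)** *If $y$ is forced at time $i-1$, then $x_i\in I(y)$. Moreover, an endpoint of $I(y)$ is forced at time $i$ whenever $x_i$ differs from the other endpoint.*

*Proof of Theorem 2.* The states are now $-1,0,1$, with $I(-1)=[0,1]$, $I(0)=[-1,1]$ and $I(1)=[-1,0]$. Let $Y=(X_1,\dots,X_L)$. We first show that if $x\in Z$, $x_p\ne0$, $x_q\ne0$ and $p+2\le i\le q-2$, then

$$x_i\in\{-1,0,1\}\qquad\text{or}\qquad x_{i-1}=x_{i+1}. \tag{3.4}$$

The sign of $x_p$ is forced at time $p$. Starting from $R_p=\{\operatorname{sign}x_p\}$, rule (R) produces sets $R_j$ of forced states. Up to a change of sign, the transitions are as follows.

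| $R_{j-1}$ | possible $x_j$ | $R_j$ |
|---|---|---|
| $\{-1\}$ | $[0,1]$ | $\{x_j\}$ if $x_j\in\{0,1\}$, otherwise $\{0,1\}$ |
| $\{0\}$ | $[-1,1]$ | $\{x_j\}$ if $x_j=\pm1$, otherwise $\{-1,1\}$ |
| $\{-1,1\}$ | $0$ | $\{0\}$ |
| $\{0,1\}$ | $[-1,0]$ | $\{-1\}$ if $x_j=-1$, otherwise $\{-1,0,1\}$ |
| $\{-1,0,1\}$ | $0$ | $\{-1,0,1\}$ |

Since $x_q\ne0$, no $R_j$ with $j<q$ has three elements. If $x_i$ is not a state, then $R_{i-1}$ must be a singleton, and it equals $\{x_{i-1}\}$ because $i-1>p$.

If $x_{i-1}=0$, then $R_i=\{-1,1\}$ and $x_{i+1}=0$. If $x_{i-1}=-1$, then $R_i=\{0,1\}$, and $x_{i+1}=-1$ because $i+1<q$. The case $x_{i-1}=1$ is symmetric. This proves (3.4).

Let $\zeta$ be a smooth function equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Take $L=3m$, and set

$$\omega(a,b)=\zeta(a)\zeta(-b)-\zeta(-a)\zeta(b),\qquad W=\sum_{i=m+1}^{2m-1}\omega(x_i,x_{i+1}),$$

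$$\rho=\Big(\frac1m\sum_{i\le m}x_i^2\Big)\Big(\frac1m\sum_{i>2m}x_i^2\Big),\qquad u=\rho\Big(1+\sin\frac W{\sqrt m}\Big)+\frac C{\sqrt m}\big(x_{m+1}^2+x_{2m}^2\big).$$

We check (3.2) at a point $x\in Z$.

If $i\le m$ or $i>2m$, then $\partial_i^2u\ge0$ and $|\partial_iu|\le4/m$. If $i=m+1$ or $i=2m$, then $\partial_i^2u\ge0$ for a large enough $C$ independent of $m$, and $|\partial_iu|=O(m^{-1/2})$.

If $m+1<i<2m$, then $u$ is locally constant in $x_i$. This is clear when $\rho=0$. Otherwise (3.4) applies. When $x_i$ is a state, $\zeta(\pm x_i)$ are locally constant. When $x_{i-1}=x_{i+1}$, the two terms of $W$ containing $x_i$ cancel by antisymmetry.

Thus (3.2) holds with a constant function $s=C'/m$, where $C'$ does not depend on $m$.

Along the chain, the variables $X_{i+1}-X_i+3\omega(X_i,X_{i+1})$ are the increments of the walk on $\mathbb Z/3\mathbb Z$, so they are independent symmetric signs. Hence $W/\sqrt m$ converges in law to $\mathscr N/3$. Also $\rho\to4/9$ in probability. So $\mathrm{Var}\,u(Y)$ has a positive limit, and the ratio in Proposition 1 tends to infinity with $m$.

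Finally, $N$ stretches of the chain of length $L$ converge in law to $(Y^1,\dots,Y^N)$ as the gaps between them grow. The nondecreasing sequence $v(X_1,\dots,X_n)$ therefore has limit at least $v(Y^1,\dots,Y^N)$, for all $m$ and $N$. □

*Proof of Theorem 3.* The upper bound in (3.1) is part of Corollary 2. For the lower bound, embed the age chain (2.2) by setting $Y_i=a_{A_i}$ for $1\le i\le L$, where

$$a_0=0,\qquad a_1=-1,\qquad a_k=\tfrac12+\tfrac1k\quad(k\ge2).$$

The sign of $a_1$ is chosen so that $I(0)\cap I(a_k)=\{0\}$ for all $k\ge1$. A concatenation of independent copies of $Y$ is a Markov chain satisfying $(D_\varepsilon)$.

Let $r$ be smooth, with $|r|\le2$ and $r=1/a_{k+1}$ near $a_k$ for $0\le k\le L$. Use the convention $x_0=x_{L+1}=0$, and put $t_i=x_i\,r(x_{i-1})$. We claim that, for $x\in Z$,

$$t_i\in[0,1],\qquad\text{and if }x_{i+1}\ne0\text{, then }x_i\text{ is a state and }t_i=\mathbf 1_{x_i\ne0}. \tag{3.5}$$

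Indeed, $x_0=0$ is forced at time $0$. Suppose that $x_{i-1}=a_k$ is forced at time $i-1$. By (R), $x_i$ lies between $0$ and $a_{k+1}$. If it is an endpoint, it is forced at time $i$, and we continue from there. Otherwise both endpoints are forced. For $i<L$, this implies that $x_{i+1}=0$ and that $0$ is forced at time $i+1$, and we continue from time $i+1$. This proves (3.5).

For $0<\eta<1/4$, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ outside $[-\eta,\eta]$. Define $\varphi=(\varphi_1,\dots,\varphi_L)$ by

$$\varphi_i(x)=\big(1-\chi(x_{i+1})\big)\,x_i\,r(x_{i-1})+\chi(x_{i+1})\chi(x_i).$$

By (3.5), $\varphi_i=t_i$ on $Z$. In particular $\varphi(Y)=\xi$.

Fix $x\in Z$ and let $x_i$ vary slightly. Only three components of $\varphi$ involve $x_i$.

- The component $\varphi_{i-1}$ stays constant. If $x_i=0$, then $\chi(x_i)$ stays zero. If $x_i\neq0$, then $t_{i-1}=\chi(x_{i-1})$.
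- The component $\varphi_{i+1}$ stays constant. Either $x_{i+1}=0$, or $x_i$ is a state, near which $r$ is constant.
- The component $\varphi_i$ is affine, with slope $(1-\chi(x_{i+1}))r(x_{i-1})$. Either $\chi(x_{i+1})=0$, or $x_i$ is a state, near which $\chi$ is constant.

Identify each function $G$ on $\{0,1\}^L$ with its multiaffine extension. On $Z$ we then have

$$\partial_i^2(G\circ\varphi)=0,\qquad|\partial_i(G\circ\varphi)|\le2\big(1-\chi(x_{i+1})\big)\,|\partial_iG(t)|. \tag{3.6}$$

Let $H_i$ be the multiaffine extension of $c_i(\partial_iG)^2$ from $\{0,1\}^L$. By Jensen's inequality,

$$(\partial_iG(t))^2\le H_i(t)+t_{i+1}\max_{\{0,1\}^L}(\partial_iG)^2 .$$

The factor $1-\chi(x_{i+1})$ vanishes unless $t_{i+1}\le2\eta$. Hence, for a constant $C_G>0$ independent of $\eta$, the functions

$$u=G\circ\varphi,\qquad s=4\sum_{i=1}^LH_i\circ\varphi+C_G\,\eta$$

satisfy (3.2). We have $\mathrm{Var}\,u(Y)=\mathrm{Var}\,G(\xi)$ and

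$$\mathbb Es(Y)=\frac4{\varepsilon(1-\varepsilon)}\sum_{i=1}^L\mathbb E\big(c_i\mathrm{Var}_{\xi_i}G\big)+C_G\,\eta .$$

Choose $G$ extremal in (2.1), apply Proposition 1, and let $\eta\to0$. After rescaling to $[0,1]$, we get $v_\varepsilon\ge\varepsilon(1-\varepsilon)T_L(\varepsilon)/16$. Since $L$ is arbitrary, (3.1) follows.

For the last assertion, let $G$ be the length of the initial run of ones in $\xi$. A flip at a site $i$ with $c_i=1$ changes $G$ only if $i=G$ or $i=G+1$, and then by one. By (3.6), $u=G\circ\varphi$ satisfies $|\nabla u|^2\le8$ on $\Sigma$.

Perturb and extend $u$ as in (3.3), then smooth it as in the proof of Corollary 2. These operations change its values and its gradient on $\Sigma$ by arbitrarily little, apart from an additive constant. We obtain a smooth separately convex function $f$ on $Q$ such that

$$|\nabla f(Y)|\le3,\qquad|f(Y)-G(\xi)|\le1 .$$

Suppose that (1.1) held with a constant independent of $L$. Herbst's argument, applied to $\lambda f$ for $\lambda>0$, would give $G-\mathbb EG$ a Gaussian upper tail, uniformly in $L$. This is impossible, because $\mathbb EG\le1/\varepsilon$ and $\mathbb P(G=L)=(1-\varepsilon)^L$. □
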